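# Unary FO(FD): A Strict Alternation Hierarchy for Finite Model Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite model expansion for FO(FD), first-order logic with nested fixpoint definitions, when all defined and auxiliary predicates are unary. Rule bodies are arbitrary first-order formulas, and any number of auxiliary predicates may be guessed. For every $k\ge1$, we give a property of finite labelled graphs that such theories specify with alternation depth $k+1$ but not with depth $k$. Unary FO(ID) is shown to coincide with depth two. Hence unary FO(FD) cannot be translated into FO(ID) using only new unary predicates, although binary ones suffice. We also derive a limitation of level mapping reductions.

## 1 Introduction

Model expansion is a central inference task in knowledge representation: given a theory and a finite input structure, interpret the remaining symbols so that the theory holds. The arity of these symbols governs the size of the search space. If they are unary, a solver has only a constant number of decisions to make per domain element.

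Two rule-based extensions of first-order logic (FO) have been used for this task. FO(ID) adds inductive definitions under the well-founded semantics (Denecker and Ternovska 2008). FO(FD), due to Hou, De Cat and Denecker (2010), adds nested least and greatest fixpoint definitions. Hou et al. translate FO(ID) into FO(FD) with two levels of nesting and no increase in arity. They also separate the logics on infinite structures by appeal to the fixpoint alternation hierarchy.

That hierarchy concerns what a definition can compute from its input. In model expansion a theory can also guess, and guessing can replace nesting. Guessed binary relations reduce every unary definition to depth one. On parity games of bounded degree, unary predicates suffice to guess a strategy, which can then be checked at depth two. This raises the question of whether the translation of Hou et al. has a converse that also preserves arity.

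We show that it does not. When all defined and auxiliary predicates are unary, **every level of alternation adds expressive power on finite structures, however many predicates are guessed**. The separating property is that one player wins from every vertex of a parity game. Unary FO(ID) is exactly the second level of this hierarchy.

The proof runs a given theory on a random game of large girth, and uses Ramsey's theorem to extract a finite description of how the theory justifies acceptance. A diagonal argument against that description then produces a losing game which the theory also accepts.

Section 2 introduces unary theories and their game semantics. Section 3 states the main theorem and compares FO(FD) with FO(ID). Section 4 contains the diagonal argument, and Section 5 completes the proof. Applications are given in Section 6, and related work is discussed in Section 7.

## 2 Unary FO(FD)

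### 2.1 Syntax and model expansion

A *fixpoint definition* is a finite tree of rule sets, each marked as least ($\lfloor\cdot\rfloor$) or greatest ($\lceil\cdot\rceil$). Each defined predicate has one rule $\forall\bar x(P(\bar x)\leftarrow\varphi)$, with $\varphi$ first-order. The predicates defined in the tree occur in its bodies only positively, and a rule may use those of its own node, its ancestors and its descendants. The tree is evaluated as a nested fixpoint with the root outermost. A structure satisfies the definition if it interprets the defined predicates by the resulting relations.

A *theory* is a finite set of definitions and FO sentences. A predicate defined in one definition may occur with either sign in the others.

**Definition 2.1.** The *depth* of a definition is one plus the largest number of changes between least and greatest along a branch. The depth of a theory is the largest depth of its definitions.

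**Definition 2.2.** Let $\Sigma$ be a relational input vocabulary. An FO(FD) or FO(ID) theory is *unary over* $\Sigma$ if its defined symbols and its symbols outside $\Sigma$ are unary predicates. It *accepts* a finite $\Sigma$-structure if some expansion of that structure is a model. It *specifies* the class of structures it accepts.

**Example 2.3.** Let $\Sigma_d=\{E,O,C_1,\dots,C_d\}$. A $\Sigma_d$-structure in which the sets $C_i$ partition the domain is a *parity game*. Its edges are given by $E$, player Odd owns the vertices in $O$, Even owns the others, and the vertices in $C_i$ have priority $i$. A player who cannot move loses. Even wins an infinite play iff the least priority that recurs infinitely often is even.

Let $\mathcal W_d$ be the class of finite games that Even wins from every vertex. Consider
$$\lfloor\, Z_1(x)\leftarrow Z_2(x),\ \lceil\, Z_2(x)\leftarrow Z_3(x),\ \dots\ Z_d(x)\leftarrow\psi(x)\ \dots\rceil\,\rfloor,$$
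where $\psi(x)$ is
$$\bigvee_{i\le d} C_i(x)\wedge\Big(\big(O(x)\wedge\forall y(E(x,y)\supset Z_i(y))\big)\vee\big(\neg O(x)\wedge\exists y(E(x,y)\wedge Z_i(y))\big)\Big).$$
This defines $Z_1$ as Even's winning region (Emerson and Jutla 1991). Adding $\forall x\,Z_1(x)$ and the partition axiom gives a unary theory of depth $d$ that specifies $\mathcal W_d$.

### 2.2 Game semantics

For tuples $a,b$ over a linear order, write $a\rhd_s b$ if $(a_1,\dots,a_s)\ge(b_1,\dots,b_s)$ lexicographically, with strict inequality when $s$ is odd. These relations satisfy:

- **(C)** If $a\rhd_s b$ and $b\rhd_{s'}c$, then $a\rhd_{\min(s,s')}c$.
- **(I)** If $s$ is odd, then $a\rhd_s a$ is false.

Any family of relations satisfying (C) and (I) also satisfies:

- **(P)** Along an infinite path through finitely many elements, the least recurring index is even.

A *system* is a set of positions, each position $z$ having a priority $\mathrm{pr}(z)$ and a monotone Boolean function $f_z$ of positions. At $z$, Prover selects a set of positions that satisfies $f_z$, and Refuter moves to a member of it. Prover has the winning condition of Even. We use three standard facts (Emerson and Jutla 1991; Jurdziński 2000; Arnold and Niwiński 2001).

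- **(F1)** Parity games are determined. Each player has one positional strategy that wins from all of that player's winning positions.
- **(F2)** Prover's winning positions form the nested fixpoint of the equations $z=f_z$, with smaller priorities further outside, odd ones least and even ones greatest.
- **(F3)** If the priorities lie in $\{1,\dots,k\}$, the winning positions have *ranks* $\rho(z)$, which are $k$-tuples of ordinals, such that $f_z$ is satisfied by $\{z'\text{ winning}:\rho(z)\rhd_{\mathrm{pr}(z)}\rho(z')\}$. In a finite system the ranks can be taken in $\mathbb N^k$.

Selecting the set in (F3) at every position is the *rank strategy*.

**Lemma 2.4.** *Let $T$ be a theory of depth at most $k$, where $k\ge1$, with unary defined predicates. There are new unary predicates $Z$, called unknowns, each with a priority in $\{1,\dots,k\}$ and an FO body $\varphi_Z(x)$, and there is an FO sentence $\chi$, with the following properties.*

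1. *The bodies and $\chi$ are positive in the unknowns.*
2. *A structure $I$ satisfies $T$ iff $\chi$ holds in $I$ when the unknowns are interpreted by the winning positions of the system with positions $(Z,v)$ and functions $\varphi_Z(v)$.*

*Proof.* Let $\mathcal D$ be a definition of $T$. Give its root priority 1 if it is least and 0 if it is greatest, and add one at every change of kind. With new unknowns in place of the defined predicates, (F2) gives a system for $\mathcal D$ with priorities in $\{0,\dots,k\}$.

Do the same for the dual definition, which exchanges the two kinds and dualizes the bodies, and so defines the complements. Then $I\models\mathcal D$ iff every true defined atom is winning in the first system and every false one is winning in the second. Call these positions *required*. Let $\chi$ be the conjunction of these conditions and the FO sentences of $T$.

To remove priority 0, replace each body occurrence of an unknown of that priority by the literal $P$ or $\neg P$ for which it stands. The priority of that unknown is now irrelevant, and we set it to 1. If $I\models\mathcal D$, we have replaced unknowns by their values, so the required positions remain winning. Conversely, suppose they are winning in the new system. Prover wins from them in the old one by restarting her strategy whenever a position of priority 0 is reached, since that position is itself required. ∎

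## 3 A comparison of unary FO(FD) and FO(ID)

The main result is the following. It is proved in Sections 4 and 5.

**Theorem 3.1.** *Let $k\ge1$, and let $T$ be an FO(FD) theory of depth at most $k$ that is unary over $\Sigma_{k+1}$. If $T$ accepts every game in $\mathcal W_{k+1}$, then it also accepts a finite game in which Odd wins from some vertex. Thus unary theories specify $\mathcal W_{k+1}$ at depth $k+1$, but not at depth $k$.*

We first locate FO(ID) in this hierarchy. For an inductive definition $D$, let $\Psi(X,Y)$ be its rule operator, with positive occurrences of defined predicates read in $X$ and negative ones in $Y$. Let $\mathit{St}(Y)$ be the least fixpoint of $\Psi(\cdot,Y)$. The well-founded model has as lower bound the least fixpoint $L$ of $X\mapsto\Psi(X,\mathit{St}(X))$, and as upper bound $\mathit{St}(L)$. A structure satisfies $D$ iff it agrees with both bounds.

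**Theorem 3.2.** *Unary FO(ID) theories and unary FO(FD) theories of depth at most two specify the same classes.*

*Proof.* The depth-two definition that Hou et al. (2010, Section 3) associate with $D$ computes the lower bound in the predicates $P$, and the complement of the upper bound in new predicates $P^\neg$. Adding $\forall x(P^\neg(x)\equiv\neg P(x))$ expresses $D$. These sentences are needed when the well-founded model is not two-valued.

Conversely, apply Lemma 2.4 with $k=2$. Write $X$ for unknowns of priority 1 and $Y$ for those of priority 2. Introduce an open predicate $S_Z$ for each unknown, and a predicate $N_Y$ for each $Y$. Let $\psi_Z$ be $S_Z(x)\wedge\varphi_Z(x)$ with every $Y$ replaced by $\neg N_Y$. Take the inductive definition with rules
$$X(x)\leftarrow\psi_X(x),\qquad N_Y(x)\leftarrow\neg\psi_Y(x).$$
Add the sentences $\forall x(X(x)\equiv S_X(x))$, $\forall x(N_Y(x)\equiv\neg S_Y(x))$ and $\chi[S_Z/Z]$.

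By the description above, the lower bounds of the $X$ and the complements of the upper bounds of the $N_Y$ form the nested fixpoint of the system restricted to $S$. In a model, therefore, $S$ consists of winning positions. Since $\chi$ is positive, the original theory holds.

If the original theory holds, let $S$ be the set of all winning positions. Restriction to $S$ then changes nothing, so $X$ has lower bound $S_X$ and $N_Y$ has upper bound $\neg S_Y$. The form of the rules makes $S_X$ an upper bound for $X$ and $\neg S_Y$ a lower bound for $N_Y$. The well-founded model is thus two-valued and satisfies the added sentences. ∎

**Corollary 3.3.** *No unary FO(ID) theory specifies $\mathcal W_3$. Some unary FO(ID) theory specifies $\mathcal W_2$, but none does so using only positive definitions.*

*Proof.* Combine Theorems 3.1 and 3.2, noting that positive inductive definitions are fixpoint definitions of depth one. ∎

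The arity restriction cannot be dropped, as the usual progress measure argument shows.

**Proposition 3.4.** *For every FO(FD) theory $T$ with unary defined predicates, there is an FO(ID) theory with only positive definitions and with new predicates of arity at most two whose models, with the new predicates forgotten, are exactly the models of $T$.*

*Proof.* Use Lemma 2.4. Guess sets $S_Z$ and relations $B^s_{Z,Z'}(x,y)$, the latter intended to mean $\rho(Z,x)\rhd_s\rho(Z',y)$. Require the following:

- the sentence $\chi[S_Z/Z]$ and the law (C);
- that $S_Z(x)$ implies $\varphi_Z(x)$ with each atom $Z'(y)$ replaced by $S_{Z'}(y)\wedge B^{\mathrm{pr}(Z)}_{Z,Z'}(x,y)$;
- that $B^s_{Z,Z}$ has no infinite path when $s$ is odd.

The last condition is expressed by the definition $\{A(x)\leftarrow\forall y(B^s_{Z,Z}(x,y)\supset A(y))\}$, for a new $A$, together with $\forall x\,A(x)$.

By (F3), every model of $T$ has such an expansion. Conversely, the second condition gives Prover a strategy on $S$. A play that she loses would yield, by (C), an infinite path excluded by the third. ∎

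## 4 Clause games

Fix $k\ge1$ and put $d=k+1$. The elements of $\mathbb T=\mathbb Q^{d+1}$, ordered lexicographically, are called *points*. The *type* of a pair of points records that they are equal, or else the first coordinate in which they differ and which is larger there. We write $a\ll b$ if $a_1<b_1$.

### 4.1 Patterns and bluffing

**Definition 4.1.** A *pattern* consists of a finite set $Q$ of states and relations $\succ_1,\dots,\succ_k$ on $\mathbb T\times Q$ that satisfy (C) and (I). Whether $(a,q)\succ_s(b,q')$ holds must depend only on $q,s,q'$ and the type of $(a,b)$.

**Definition 4.2.** A *clause game* $H$ has a set of nodes and a set of clauses $(x_0,p,x_1,x_2)$, where the $x_i$ are nodes and $1\le p\le d$. At a node $x$, Odd chooses a clause with $x_0=x$, and Even moves to $x_1$ or $x_2$. The round has priority $p$.

We turn $H$ into a parity game $\Gamma(H)$ by replacing each clause with a *gadget*. The gadget has new vertices $e,y_1,y_2$ and edges
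$$x_0\to e,\qquad e\to y_j,\qquad y_j\to x_j\qquad(j=1,2).$$
The *centre* $e$ belongs to Even and has priority $p$. All other vertices, called *hubs*, belong to Odd and have priority $d$. Each node has the same winner in $H$ and in $\Gamma(H)$. *Girth* always refers to the underlying undirected multigraph.

A triple of points $(a_0,a_1,a_2)$ is *$p$-admissible* if $a_0\rhd_p a_1$ or $a_0\rhd_p a_2$. In the next game, Prover may offer any admissible triple for a clause, and need not be consistent from one round to the next.

**Definition 4.3.** Given a pattern and $H$, the *bluffing game* has positions $(x,q)$, with $x$ a node and $q\in Q$. Refuter has two options.

1. He chooses $s,q'$ with $(a,q)\succ_s(a,q')$, a condition independent of $a$, and moves to $(x,q')$.
2. He chooses a clause $(x_0,p,x_1,x_2)$ and an index $i$ with $x_i=x$. Prover offers a $p$-admissible triple. He then chooses $j,s,q'$ with $(a_i,q)\succ_s(a_j,q')$ and moves to $(x_j,q')$.

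The move has priority $s$ and *label* $(q,s,q')$. Refuter wins iff the play is infinite and its least recurring priority is odd.

A move is a *stay* if it uses option 1 or has $j=i$. The *forward game* is the restriction to option 2 with $i=0$ and $j\ne0$. Only the types within an offered triple matter, so Prover has finitely many choices in effect.

**Theorem 4.4.** *For every pattern and every $g$, there is a finite clause game $H$ such that $\Gamma(H)$ has girth greater than $g$, Odd wins $H$ from some node, and Prover has a positional strategy that wins the bluffing game from every position.*

### 4.2 Removing backward moves

**Lemma 4.5.** *If Prover wins the forward game from every position, then she has a positional strategy that wins the bluffing game from every position.*

*Proof.* Call $(q,s,q')$ *possible* if $(a,q)\succ_s(b,q')$ for some $a,b$. Every type can be realized starting at any point. Hence possible labels compose: if $(q,s,q')$ and $(q',s',q'')$ are possible, so is $(q,\min(s,s'),q'')$.

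Call a possible label $(q,s,q')$ *critical* if some $(q',s',q)$ is possible with $\min(s,s')$ odd. In a play won by Refuter, all sufficiently late labels are critical. Indeed, after a late move from $q$ to $q'$, the play returns to state $q$ along a segment containing the least recurring priority.

Fix $q$, and suppose that a critical label $(q,s,q')$ holds for the pairs $a\ll b$. Choose $b,b'$ with $(b,q')\succ_{s'}(b',q)$ and $\min(s,s')$ odd, and choose $a\ll b,b'$. By (C), $(a,q)\succ_t(b',q)$ for an odd $t$. This then holds for all pairs $a\ll b'$.

Symmetrically, if a critical label starting at $q$ holds for the pairs $a\gg b$, then there is an odd $t'$ with $(b',q)\succ_{t'}(a,q)$ whenever $a\ll b'$. The two conclusions together contradict (C) and (I). So, for each $q$, at least one of these two directions admits no critical label.

When $i=0$, let Prover use a positional strategy that wins the forward game everywhere. When $i\in\{1,2\}$, she can offer either of the admissible triples
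$$a_i\ll a_0\ll a_{3-i}\qquad\text{or}\qquad a_{3-i}\ll a_0\ll a_i.$$
She chooses one in which no move with $j\ne i$ is critical.

Suppose Refuter wins against this strategy. Eventually all moves are stays or forward moves. By (P), infinitely many are forward moves. Using (C), merge each of them with the stays that follow it. The result is a play of the forward game that follows Prover's strategy and has the same least recurring priority. This is a contradiction. ∎

### 4.3 Diagonalization

**Lemma 4.6.** *There is a finite clause game in which Odd wins from some node, while Prover wins the forward game from every position.*

*Proof.* First let $H$ be finite and won by Even from every node. Applying (F3), and padding ranks with a zero, gives points $h(x)$ such that $(h(x_0),h(x_1),h(x_2))$ is $p$-admissible for every clause. By (P), Prover wins the forward game everywhere by offering these triples. It therefore suffices to find a finite $H$ on which "Even wins everywhere" and "Prover wins the forward game everywhere" have different truth values.

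Regard a tree $t:\{0,1\}^*\to\{\vee,\wedge\}\times\{1,\dots,d\}$ as a clause game. A node $x$ labelled $(\vee,p)$ has the clause $(x,p,x0,x1)$. A node labelled $(\wedge,p)$ has the clauses $(x,p,x0,x0)$ and $(x,p,x1,x1)$. Let $W$ and $A$ be the sets of trees with the first and the second property, respectively. Both are regular, since each says that a fixed alternating parity automaton accepts from all nodes and states.

From $t$, construct a parity game as follows.

- Take the forward game on $t$, with Even as Refuter and Odd as Prover. Let a move of priority $s$ pass through an Even vertex of priority $s+1$. Give all other vertices priority $d$.
- For each node $x$, add an Even vertex $\langle x\rangle$ of priority 1, with successors $\langle x0\rangle$, $\langle x1\rangle$ and all positions $(x,q)$.
- Give every Even vertex an additional edge to $\langle\varepsilon\rangle$, where $\varepsilon$ is the root.

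Unfold this game from $\langle\varepsilon\rangle$. Replace each finite choice by a fixed sequence of binary choices with the same owner and priority, repeating a successor if necessary. This gives a tree $F(t)$ over the same alphabet.

If $t\notin A$, Even wins from $\langle\varepsilon\rangle$ by moving to a position won by Refuter and following his strategy. She can force a return to $\langle\varepsilon\rangle$ from anywhere, so $F(t)\in W$.

If $t\in A$, Odd wins from $\langle\varepsilon\rangle$ by following Prover's strategy. A play either meets priority 1 infinitely often, or ends in an infinite forward play whose even least recurring priority has been raised by one. Thus $F(t)\in W$ iff $t\notin A$.

Forward-game vertices at node $x$ occur in $F(t)$ only at depths greater than $|x|$. So the labels of $F(t)$ at depth $n$ depend only on the labels of $t$ at depths below $n$. Hence $F$ has a fixed point, and it lies in the symmetric difference of $W$ and $A$.

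Every nonempty regular tree language contains a tree with finitely many distinct subtrees (Rabin 1972). Such a tree is the unfolding of a finite clause game, and unfolding preserves both properties. ∎

*Proof of Theorem 4.4.* Apply Lemmas 4.6 and 4.5 to obtain $H$. Every finite multigraph has finite covers of arbitrarily large girth, by residual finiteness of free groups. A cover of $\Gamma(H)$ has the form $\Gamma(H')$, and the strategies of Odd and Prover lift from $H$ to $H'$. ∎

## 5 From unary theories to patterns

Fix $T$ as in Theorem 3.1, and assume that it accepts all of $\mathcal W_d$. Take the unknowns, bodies and sentence $\chi$ of Lemma 2.4, and let $r\ge1$ bound their quantifier ranks.

In this section, *positive* means positive in the unknowns, and *bounded* means bounded in terms of $T$ alone. Graphs are finite and carry unary predicates. We write $(r+1)G$ for the disjoint union of $r+1$ copies of $G$.

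### 5.1 Locality

A *dart* is an ordered pair $(u,v)$ of adjacent vertices. It satisfies $\to$ or $\leftarrow$ according to the direction of the edge. A *site* is a vertex $v$ or a dart $(u,v)$, and in both cases $v$ is its *tip*. The *children* of the site are the darts $(v,w)$, with $w\ne u$ in the second case.

Let $L_0$ consist of the unknowns and the literals of the unary predicates of $T$. These are evaluated at the tip of a site. Let $L_{j+1}$ consist of $L_j$ and the formulas $[\alpha]$, one for each equivalence class of sentences $\alpha$ of the following form: $\alpha$ has quantifier rank at most $r$, uses the members of $L_j\cup\{\to,\leftarrow\}$ as unary predicates, and negates only equalities. A site satisfies $[\alpha]$ if its set of children, possibly empty, satisfies $\alpha$.

Put $L=L_{2^r+1}$, which is a finite set. For $\Theta\subseteq L$, the *global formulas* are "some vertex satisfies $\bigwedge\Theta$" and "every vertex satisfies $\bigvee\Theta$".

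**Lemma 5.1.** *For every positive FO formula $\varphi(x)$ of quantifier rank at most $r$, there is a positive Boolean combination $\varphi^*$ of members of $L$ and global formulas such that, whenever $G$ has girth greater than $2^r$,*
$$(r+1)G\models\varphi(v)\iff G\models\varphi^*(v).$$
*For a sentence, global formulas suffice.*

*Proof.* Let $G,G'$ have girth greater than $2^r$. Suppose that every member of $L$ and every global formula true at $(G,v)$ is true at $(G',v')$. We show that $\varphi$ transfers from $((r+1)G,v)$ to $((r+1)G',v')$. One can then take for $\varphi^*$ the disjunction, over all instances satisfying $\varphi$, of the conjunction of the formulas true there.

The global formulas ensure that each vertex of either graph has a partner in the other, such that all members of $L$ true at the vertex in $G$ are true at the vertex in $G'$.

For sets of darts, write $X\Rightarrow^i_jX'$ if all sentences of the above form over $L_j\cup\{\to,\leftarrow\}$ of rank at most $i$ transfer from $X$ to $X'$. For $i\ge1$ we have:

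> $(*)$ If $X\Rightarrow^i_jX'$, then each member of either set belongs to a pair $c\in X$, $c'\in X'$ such that $c'$ has all predicates of $c$ in $L_j\cup\{\to,\leftarrow\}$, and $X\setminus\{c\}\Rightarrow^{i-1}_jX'\setminus\{c'\}$.

Given $c$, transfer the sentence saying that some $z$ has all predicates of $c$, and that the elements other than $z$ satisfy all sentences of rank $i-1$ true in $X\setminus\{c\}$. Given $c'$, use the dual sentence, built from the predicates false at $c'$ and the sentences false in $X'\setminus\{c'\}$. It fails in $X'$, hence in $X$. This proves $(*)$.

Now play the $r$-round Ehrenfeucht–Fraïssé game, in which unknowns need only be preserved from left to right. With $i$ rounds remaining, Duplicator maintains a family of subtrees on each side, containing the pebbles, and an isomorphism $f$ between the families, such that:

- distinct trees on the same side have distance greater than $2^i$;
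- $f$ respects the pebbles, preserves edge directions and transfers $L_0$;
- at each tree vertex $u$, the darts leaving its tree are related by $\Rightarrow^i_{2^i}$ to the corresponding set at $f(u)$.

Initially the trees are $\{v\}$ and $\{v'\}$. If Spoiler chooses a vertex at distance greater than $2^{i-1}$ from all trees, Duplicator chooses a partner in an unused copy. These two vertices form new trees.

Otherwise, add a shortest path from the nearest tree to Spoiler's vertex, and match it one dart at a time using $(*)$. If two matched darts transfer $L_j$, their children are related by $\Rightarrow^r_{j-1}$. At most $2^{i-1}$ levels are used, so the invariant holds for $i-1$.

No tree ever has more than $2^r$ vertices. The girth assumption therefore ensures that the matched paths are simple and that the trees remain induced. At the end, distinct trees are nonadjacent, so Duplicator wins. For sentences, start with no trees. ∎

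### 5.2 The local system

Let $J$ and $G$ interpret the vocabulary of $T$, where $G$ has girth greater than $2^r$. A positive formula on a disjoint union is a positive Boolean combination of positive formulas on the two parts, of no greater quantifier rank. This follows by the usual induction, using disjunctive normal form for $\exists$ and conjunctive normal form for $\forall$.

Apply this decomposition and Lemma 5.1 to the bodies and to $\chi$ on $J\sqcup(r+1)G$. We obtain a system $\mathcal S(J,G)$ with the following positions.

1. **Positions $(Z,v)$, for $v$ in $J$ or $G$.** For $v\in G$, the function is a fixed positive combination, depending only on $Z$, of positions $(\theta,v)$ and global positions. For $v\in J$, it is a function of positions in $J$ and global positions, and is independent of $G$.
2. **Positions $(\theta,\xi)$, for $\theta\in L$ and a site $\xi$ of $G$.** If $\theta\in L_0$, we identify this with the position at the tip, and literals have constant functions. If $\theta=[\alpha]$, the function evaluates $\alpha$ on the positions at the children of $\xi$.
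3. **Global positions.** There is one for each global formula, evaluated on the positions $(\theta,v)$ in $G$. There is one for each positive sentence of rank at most $r$, up to equivalence, evaluated in $J$. Finally, a *start position* expresses $\chi$ in terms of the others.

The positions $(Z,v)$ keep their priorities, and all others have priority $k$. The number of global positions is bounded.

**Lemma 5.2.** *$J\sqcup(r+1)G\models T$ iff the start position of $\mathcal S(J,G)$ is winning.*

*Proof.* The nested fixpoint iteration only produces interpretations of the unknowns that agree on the $r+1$ copies. On these interpretations, the decomposition above is valid. The additional positions merely evaluate subformulas. Every cycle passes through some $(Z,v)$, so their priority $k$ does not affect the winner. ∎

Choose ranks for $\mathcal S(J,G)$ as in (F3), such that no single rank can be lowered. For a vertex $v$ of $G$ and $\lambda\in\mathbb N^k$, let $C_v(\lambda)$ be the following structure on the children of $v$. Each child $c$ has its direction, and it satisfies $\theta$ iff $(\theta,c)$ is winning and $\lambda\rhd_k\rho(\theta,c)$. These structures increase with $\lambda$.

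The *kind* of a child at $\lambda$ is its set of predicates in $C_v(\lambda)$. A kind is *frequent* if more than $r$ children have it. Deleting one child of a frequent kind, and adding any number of children of frequent kinds, preserves all sentences of rank at most $r$.

Let $\Lambda(v)$ be the set of ranks of winning positions with tip $v$. A child $(v,u)$ is *regular* if both of the following hold.

- For every $\theta\in L$, the positions $(\theta,(u,v))$ and $(\theta,v)$ are both losing, or are both winning with the same rank.
- The kind of $(v,u)$ is frequent at every $\lambda\in\Lambda(v)$.

**Lemma 5.3.** *The size of $\Lambda(v)$ and the number of irregular children of $v$ are bounded.*

*Proof.* By minimality, $\rho([\alpha],v)$ is the least $\lambda$ with $C_v(\lambda)\models\alpha$, and the position is losing if there is none. The same holds for $([\alpha],(u,v))$ with the child $(v,u)$ deleted.

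Consider the last structure in the chain where $\alpha$ fails and the first where it holds, when these exist. If $(v,u)$ has a frequent kind in both, its deletion does not change the least $\lambda$. Each structure has only boundedly many children of infrequent kinds.

Thus the first condition of regularity fails for boundedly many children. This bounds $|\Lambda(v)|$, and hence also the number of children that fail the second condition. ∎

List $\Lambda(v)$ as $\lambda_1(v)<\dots<\lambda_t(v)$. The *profile* of $v$ records:

- the unary predicates of $T$ true at $v$, and the number $t$;
- for each $\theta$, whether $(\theta,v)$ is winning and, if so, the index of its rank;
- the frequent kinds at each $\lambda_i(v)$;
- all relations $\rhd_s$ among the $\lambda_i(v)$ and the ranks of winning global positions.

The number of profiles is bounded.

### 5.3 Extracting a pattern

For $1\le p\le d$, call $b$ a *$p$-step* from $a$ in the following cases. If $p$ is odd, the points first differ in coordinate $p$, and $b$ is smaller there. If $p$ is even, they first differ in coordinate $p+1$, and $b$ is larger there. In both cases $a\rhd_p b$.

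For finite $B\subset\mathbb T$, a *$B$-graph of width $n$* has $n$ hubs over each point of $B$. Hubs belong to Odd and have priority $d$. They are joined by *links* of two sorts.

- An *arc* of shape $(a,b)$, where $a>b$, is an edge from a hub over $a$ to a hub over $b$.
- A *$p$-fork* of shape $(a,b,c)$, where $b$ is a $p$-step from $a$ and $a\ll c$, has its own centre, owned by Even and of priority $p$. The centre has one incoming edge from a hub over $a$, and edges to one hub over $b$ and one over $c$.

The *ends* of a link are its hubs. The *type* of a shape consists of the types of its pairs. All shapes of $p$-forks have the same type.

**Lemma 5.4.** *Every $B$-graph belongs to $\mathcal W_d$. Given $B$, $\epsilon>0$, $K$ and $g$, there is a $B$-graph of some width $n$ and girth greater than $g$ with the following property. For every shape, and every choice of at least $\epsilon n$ hubs over each of its points, more than $Kn$ links of that shape have all their ends among the chosen hubs.*

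*Proof.* Even always chooses the $p$-step. Consider a cycle of this strategy. It contains a fork, since arcs strictly decrease the point. Let $p$ be the least priority of its forks. No link on the cycle increases the first $p$ coordinates lexicographically. If $p$ were odd, a $p$-fork would decrease them strictly. So $p$ is even, and Even wins.

For the second claim, put $\delta=1/(g+1)$. Include each possible link with $h$ ends independently with probability $n^{1-h+\delta}$. The expected number of cycles formed by $\ell\le g$ links is $O(n^{\ell\delta})=o(n)$.

For a fixed shape and fixed sets of hubs, the expected number of links is at least $\epsilon^3n^{1+\delta}$. By Chernoff's bound, fewer than half that number occur with probability $\exp(-\Omega(n^{1+\delta}))$. There are only $2^{O(n)}$ choices of sets. For large $n$, some outcome therefore satisfies all these lower bounds and has at most $n$ short cycles. Delete one link from each. ∎

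We now choose constants in the following order. Take $N$ large enough for the Ramsey argument below, and put $B=\{1,\dots,N\}^{d+1}$. Take $\epsilon$ small enough for the shrinking argument below. Let $K$ be $|B|$ times the bound on irregular children in Lemma 5.3. These choices depend only on $T$. Let $G_0$ be given by Lemma 5.4 with $g=2^r$.

Every disjoint union of copies of $G_0$ belongs to $\mathcal W_d$, and so expands to a model of $T$. If there are enough copies, $r+2$ of them are expanded identically. We obtain a model
$$J\sqcup(r+1)G,$$
where $G$ is an expansion of $G_0$ and $J$ is nonempty. Fix ranks and profiles for $\mathcal S(J,G)$.

**Shrinking.** For each $a\in B$, let $U_a$ be a largest set of hubs of $G$ over $a$ that share a profile. We shrink these sets so that, for $a\ne b$, the truth of $\lambda_i(u)\rhd_s\lambda_j(u')$ is constant on $U_a\times U_b$.

It suffices to make each comparison of coordinates constant. Given real functions $f$ on $U$ and $f'$ on $U'$, this can be done while keeping a quarter of each set. If their medians differ, keep the two outer halves. If both have median $m$ and each equals $m$ on a quarter of its set, keep those parts. Otherwise, say $f=m$ on less than a quarter, and keep $\{f<m\}$ and $\{f'\ge m\}$.

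The number of shrinking steps depends only on $T$ and $B$. For a suitable $\epsilon$, we thus retain $|U_a|\ge\epsilon n$.

**Ramsey's theorem.** Colour each pair $(a,b)\in B^2$ by the two profiles and, if $a\ne b$, by the comparisons just made constant. The number of colours is bounded.

By the product Ramsey theorem (Graham, Rothschild and Spencer 1990), for large $N$ there are sets $A_1,\dots,A_{d+1}$ of size $3^{d+1}$ on whose product the colour of a pair depends only on which of $<,=,>$ holds in each coordinate.

Embed $\{1,2,3\}^{d+1}$ in this product. The $j$th coordinate of the image of $w$ is the element of $A_j$ indexed by the lexicographic rank of $(w_1,\dots,w_j)$. This embedding preserves types, and on its image $B_0$ the type of a pair determines all coordinate comparisons. Hence colours on $B_0$ depend only on types. In particular, all hubs in the sets $U_a$, for $a\in B_0$, have one common profile. Moreover, any three points of $\mathbb T$ have a type-preserving copy in $B_0$.

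**The pattern.** Let $Q$ consist of the indices $1,\dots,t$ of the common profile and the winning global positions. For a global state $q$, put $\lambda_q(u)=\rho(q)$. Define
$$(a,q)\succ_s(b,q')\iff\lambda_q(u)\rhd_s\lambda_{q'}(u'),$$
where $(a',b')\in B_0^2$ has the type of $(a,b)$, $u\in U_{a'}$ and $u'\in U_{b'}$, with $u=u'$ if $a'=b'$. This is well defined. Conditions (C) and (I) involve at most three points, so they are inherited from $\rhd_s$. We have obtained a pattern.

**Samples.** Call a link *regular* if every dart by which it leaves one of its ends is regular. At most $Kn$ links are irregular. By Lemma 5.4, for each type of shape we can therefore fix a regular link of that type with all ends in sets $U_a$, $a\in B_0$. We call it the *sample* of that type.

### 5.4 The counterexample

Apply Theorem 4.4 to this pattern, with $g=2^r$, to obtain $H$. Fix a hub $v_0$ of $G$ with the common profile. Construct $G'$ from $\Gamma(H)$ as follows.

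- To each hub $x$, attach a separate copy of $G$, called its *stub*, by identifying $x$ with the copy of $v_0$.
- Give each centre of priority $p$ the unary predicates of the centre of the sample $p$-fork.

The graph $G'$ has girth greater than $2^r$. Odd wins from some node of $H$ by staying in $\Gamma(H)$, since Even has gained no moves there. By Lemma 5.2, the following proposition completes the proof of Theorem 3.1.

**Proposition 5.5.** *Prover wins $\mathcal S(J,G')$ from the start position.*

*Proof.* Prover will imitate the rank strategy of $\mathcal S(J,G)$, using the bluffing game to decide which samples to imitate.

**Placements.** A $p$-admissible triple $(a_0,a_1,a_2)$ extends to a *placement* of all hubs of a gadget at points, as follows. Place $x_i$ at $a_i$, and choose $j\in\{1,2\}$ with $a_0\rhd_p a_j$. There is a $p$-step $b$ from $a_0$ with $b>a_j$. For odd $p$ this follows from density, and for even $p$ one takes coordinate $p+1$ sufficiently large. Place $y_j$ at $b$, and place $y_{3-j}$ at a point $c\gg a_0,a_{3-j}$.

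The fork and the two arcs of the gadget now have shapes. Each is *matched*, end to end, with the sample of its type.

**Originals and states.** Positions in $J$, global positions and positions in stubs have evident *originals* in $\mathcal S(J,G)$. If $\xi$ is a dart of $\Gamma(H)$ whose tip is a hub, the original of $(\theta,\xi)$ is $(\theta,v_0)$. If the tip is a centre of $\Gamma(H)$, the original is the corresponding position of the sample fork under the current matching. Prover will select only positions whose originals are winning.

An *anchor* is a global position or a position whose tip is a hub of $\Gamma(H)$. The *state* of a global anchor is the position itself. The state of any other anchor is the index $q$ for which its original has rank $\lambda_q(v_0)$.

At an anchor of state $q$ whose tip is a node $x$ of $H$, Prover places every gadget incident with $x$ using the triple that her bluffing strategy offers at $(x,q)$. When the play enters a gadget, she keeps that placement until it reaches a node of $H$ or a global position. In particular, she keeps it during visits to the stubs of $y_1$ and $y_2$. If a gadget or one of those two stubs is entered from a global position, she uses an arbitrary placement.

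**The strategy.** With two exceptions, Prover selects the arguments whose originals are selected by the rank strategy at the original of the current position. This is legal for a global formula too: $G'$ contains a copy of $G$, and every vertex of $G'$ has an original in $G$.

The first exception is a position whose tip is a centre of $\Gamma(H)$. There she copies the rank strategy at the matched sample fork. This is legal because the two centres have the same unary predicates and correspondingly directed edges.

The second exception is an anchor $([\alpha],\xi)$ with tip $x$ and state $q$. The children of $\xi$ are copies of the children of its original site, together with some darts of $\Gamma(H)$. She gives the former their kinds in $C_{v_0}(\lambda_q(v_0))$. These children alone satisfy $\alpha$.

Each additional child $c$ is matched with a dart $c^*$ leaving an end $v^*$ of a sample. She gives $c$ the kind of $c^*$ at $\lambda_q(v^*)$. This kind is frequent at $v^*$ by regularity, and hence at $v_0$ by equality of profiles. So $\alpha$ remains true. She selects $(\theta,c)$ for each child $c$ and each $\theta\in L$ in the kind given to $c$.

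**Segments between anchors.** Suppose the play reaches a hub along a link of $\Gamma(H)$, at a position with formula $\theta$. The matching position in the sample has some end $w^*$ as its tip. By regularity, it has the same rank as $(\theta,w^*)$, say $\lambda_{q'}(w^*)$. By equality of profiles, $(\theta,v_0)$ is winning with rank $\lambda_{q'}(v_0)$. Thus the new anchor has a winning original and has state $q'$.

Now consider consecutive anchors with states $q,q'$. Let $s$ be the least priority from the first anchor up to, but excluding, the second. This segment copies a segment of the rank strategy, either in $J$, in $G$ with $v_0$ as the hub, or in a sample. By (C) and the definition of the pattern,
$$(a,q)\succ_s(b,q').\tag{1}$$
Here $a=b$ if both anchors have the same hub as tip. If the segment crosses a link, $a$ and $b$ are the points at which its first and last hub are placed. If either anchor is global, (1) holds for all $a,b$, because comparisons with global ranks are part of the profile.

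**The strategy wins.** Prover always has a move, so consider an infinite play.

If it has finitely many anchors, its tail copies a play of the rank strategy, and she wins.

Suppose some global position $z$ recurs. Each segment between anchors has a possible label by (1), and possible labels compose. A segment from $z$ to $z$ with least priority $s$ therefore gives $\rho(z)\rhd_s\rho(z)$, so $s$ is even. Hence the least recurring priority is even.

In the remaining case, a tail has infinitely many anchors and no global positions. If only finitely many anchors are at nodes of $H$, the play eventually stays in one gadget and its two inner stubs, with a fixed placement. Prover then wins by (1) and (P).

Otherwise, cut the tail at the anchors whose tips are nodes of $H$. By (1) and (C), each piece is a legal move of the bluffing game, with the least priority of the piece as its priority. These moves follow Prover's winning strategy, so the least recurring priority is again even. ∎

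## 6 Applications

**Winning regions.** No unary theory of depth $k\ge1$ can accept every finite game with $k+1$ priorities while forcing a predicate $X$ to be Even's winning region. Otherwise, adding $\forall x\,X(x)$ would specify $\mathcal W_{k+1}$.

Unbounded degree is essential here for $k\ge2$. On graphs of bounded degree, one can guess a colouring that separates the successors of each vertex, and let each Even vertex name the colour of its chosen successor. For each odd $p$, a definition of depth two then checks that no path of this strategy avoids the priorities below $p$ while meeting $p$ infinitely often.

**Level mappings.** The reduction to difference logic of Hou et al. (2010, Section 4) gives each subdefinition its own level mapping. The mapping for a least fixpoint certifies that its true atoms can be justified without passing infinitely often through its locally defined atoms. The greatest fixpoint case is dual. Different mappings may use different disjuncts of the same body, and this makes the reduction unsound.

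**Example 6.1.** The only model of
$$\lfloor\,a\leftarrow b,\ \lfloor\,b\leftarrow a\vee b\,\rfloor\,\rfloor$$
makes both atoms false. Making both true nevertheless satisfies the completion and the level constraints. The outer mapping gives $a$ level 1 and $b$ level 0, and justifies $b$ by itself through the non-strict inequality allowed for subdefinitions. The inner mapping justifies $b$ by $a$, which is open there.

This example could be handled by merging the two least fixpoints, but Theorem 3.1 gives a general obstruction. For a unary definition, the condition certified by one mapping has depth two: the local predicates receive priority 1 and the deeper ones priority 2. Consequently, no theory made of such conditions, FO sentences and additional unary predicates specifies $\mathcal W_3$. A correct reduction needs something more, such as the shared strategy variables on edges used by Heljanko et al. (2012).

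## 7 Conclusions and related work

We have shown that the alternation hierarchy of unary FO(FD) is strict for finite model expansion, and that unary FO(ID) is its second level. Binary auxiliary predicates collapse this hierarchy. The proof does not cover a fixed arity bound greater than one, inputs with a built-in order, or fixpoints with first-order parameters, which FO(FD) does not have. We leave these cases open.

Strictness for the modal $\mu$-calculus is due to Bradfield (1998) and Lenzi (1996). Arnold (1999) proved it on binary trees, and Lemma 4.6 adapts his diagonal argument. Later results treat restricted frames, including finite planar graphs (D'Agostino and Lenzi 2018) and fusions of modal logics (Pacheco 2025). These lower bounds concern modal formulas without guessed sets. Theorem 3.1 allows the competing theory both first-order bodies and existential set quantifiers. Without an arity bound, nested fixpoints collapse on finite structures (Immerman 1986).

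The closest work on guessed sets is that of Janin and Lenzi (2001), who relate the low levels of the $\mu$-calculus hierarchy to the bisimulation-invariant parts of the monadic quantifier hierarchy. Unary theories without definitions specify exactly monadic NP. Lower bounds for that class go back to Fagin (1975), and Ajtai and Fagin (1990) used random edges to defeat guessed colourings. Theorem 3.1 gives such a lower bound above every finite alternation depth.

Several of our tools are borrowed. Lemma 5.4 follows the random construction of Erdős and Hajnal (1966), as used by Feder and Vardi (1998). The shrinking step is a one-dimensional form of the same-type lemma of Bárány and Valtr (1998). Section 5 also uses positive versions of the usual locality and Feferman–Vaught arguments. A justification semantics for FO(FD), close in spirit to Section 2.2, is given by Marynissen et al. (2022).

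## References

- Ajtai, M. and Fagin, R. 1990. Reachability is harder for directed than for undirected finite graphs. *J. Symbolic Logic* 55.
- Arnold, A. 1999. The μ-calculus alternation-depth hierarchy is strict on binary trees. *RAIRO Theor. Inform. Appl.* 33.
- Arnold, A. and Niwiński, D. 2001. *Rudiments of μ-Calculus*. Elsevier.
- Bárány, I. and Valtr, P. 1998. A positive fraction Erdős–Szekeres theorem. *Discrete Comput. Geom.* 19.
- Bradfield, J. C. 1998. The modal mu-calculus alternation hierarchy is strict. *Theor. Comput. Sci.* 195.
- D'Agostino, G. and Lenzi, G. 2018. The μ-calculus alternation depth hierarchy is infinite over finite planar graphs. *Theor. Comput. Sci.* 737.
- Denecker, M. and Ternovska, E. 2008. A logic of nonmonotone inductive definitions. *ACM Trans. Comput. Log.* 9.
- Emerson, E. A. and Jutla, C. S. 1991. Tree automata, mu-calculus and determinacy. In *FOCS*.
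- Erdős, P. and Hajnal, A. 1966. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* 17.
- Fagin, R. 1975. Monadic generalized spectra. *Z. Math. Logik Grundlagen Math.* 21.
- Feder, T. and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28.
- Graham, R. L., Rothschild, B. L. and Spencer, J. H. 1990. *Ramsey Theory*, 2nd ed. Wiley.
- Heljanko, K., Keinänen, M., Lange, M. and Niemelä, I. 2012. Solving parity games by a reduction to SAT. *J. Comput. Syst. Sci.* 78.
- Hou, P., De Cat, B. and Denecker, M. 2010. FO(FD): Extending classical logic with rule-based fixpoint definitions. *Theory Pract. Log. Program.* 10. arXiv:1007.3819.
- Immerman, N. 1986. Relational queries computable in polynomial time. *Inform. Control* 68.
- Janin, D. and Lenzi, G. 2001. Relating levels of the mu-calculus hierarchy and levels of the monadic hierarchy. In *LICS*, 347–356.
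- Jurdziński, M. 2000. Small progress measures for solving parity games. In *STACS*.
- Lenzi, G. 1996. A hierarchy theorem for the μ-calculus. In *ICALP*.
- Marynissen, S., Heyninck, J., Bogaerts, B. and Denecker, M. 2022. On nested justification systems. arXiv:2205.04541.
- Pacheco, L. 2025. The μ-calculus' alternation hierarchy is strict over non-trivial fusion logics. *EPTCS* 435, 93–103.
- Rabin, M. O. 1972. *Automata on Infinite Objects and Church's Problem*. AMS.
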